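# Short Proofs of the Characterizations of Class Preserving Monotonic and Dual Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeugmann, Lange and Kapur characterized six types of learning from positive data by recursively generable finite sets. We give short, self-contained proofs of all six characterizations, including the one that answers Angluin's question about conservative learning.

Necessity always follows from one lemma, applied to the given learner without first putting it into a normal form. For sufficiency two learners are enough. The first moves a pointer along a fixed list and tests one candidate per input. The second follows a computable relation and never evaluates a hypothesis.

# 1. Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language one at a time and must eventually settle on a grammar for it. Positive data can never refute a guess that is too large. Angluin (1980) showed that finite *tell-tale* sets describe exactly when this obstacle can be overcome for an indexed family. She left open the corresponding question for *conservative* learners, which keep a guess until the data refute it.

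Jantke (1991), Wiehagen (1991) and Kapur (1992) proposed several ways of requiring successive guesses to improve. The main result of Zeugmann, Lange and Kapur (1992), henceforth ZLK, characterizes six of the resulting learning types. Its first part concerns weak-monotonic learning and settles Angluin's question (cf. also Lange and Zeugmann (1992), Kapur and Bilardi (1995)). Its most laborious parts concern monotonic and dual monotonic learning. Later accounts include Zeugmann, Lange and Kapur (1995), Zeugmann and Lange (1995), and Lange, Zeugmann and Zilles (2007).

We prove all six parts from the definitions. There are three simplifications.

First, *no normal form is needed*. ZLK import theorems which make a learner conservative or consistent while preserving its other properties. We work with the learner as given.

Second, *the conservative learner need not search*. It walks along a list in which every index occurs infinitely often. Passing a correct index too early does no harm, and convergence is immediate. This learner serves for four of the six parts.

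Third, *the remaining two parts need no error detection*. The learners of ZLK test their guesses for consistency, and in the dual monotonic case they also search for strings that separate two hypotheses. Both tests can be deleted, along with the case distinctions they cause. The same learner and the same argument then serve for both parts.

Several ingredients are not new. The characterizing conditions are those of ZLK. Enumerating finite samples together with grammars is the approach of Kapur and Bilardi (1995). ZLK run a learner on all finite sequences in proving their Theorem 6. To the best of our recollection, the 1995 accounts do so in the monotonic case too, with the prefix relation used in Section 3.4, and we claim no novelty for that construction. Our first learner is Gold's identification by enumeration, combined with tell-tales and the standard device of infinite repetition. Our second is essentially one instruction of ZLK's monotonic learner, run on its own. The use of the first guess in Theorem 6, and the concluding set calculation there, also follow ZLK.

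Section 2 fixes notation, Section 3 contains the theorems and their proofs, and Section 4 compares the arguments with the original ones. References are listed in Section 5.

# 2. Preliminaries

Let $N=\{1,2,\dots\}$, and let $\subset$ denote proper inclusion. An *indexed family* $\mathcal L=(L_j)_{j\in N}$ is a sequence of non-empty languages over a finite alphabet whose membership problem is uniformly decidable. A *space of hypotheses* for $\mathcal L$ is a computable sequence $(G_j)_{j\in N}$ of grammars, again with uniformly decidable membership, such that $\{L(G_j)\mid j\in N\}=range(\mathcal L)$. In particular, every hypothesis describes a possible target.

A *text* for $L$ is an infinite sequence $t$ of strings with range $L$. Its initial segment of length $x$ is $t_x$. The set of strings in a finite sequence $\sigma$ is $\sigma^+$; thus $t_0^+=\emptyset$. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, possibly equal to it.

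An *inductive inference machine* (IIM) $M$ reads a sequence string by string. Having read $\sigma$, it may output a number $M(\sigma)$ before asking for the next string. Its computations need terminate only on initial segments of texts for languages in $\mathcal L$.

**Definition 1. (Gold, 1967)** *$M$ identifies $\mathcal L$ with respect to $(G_j)_{j\in N}$ iff, for every $L\in\mathcal L$ and every text $t$ for $L$, there is a $j$ with $L(G_j)=L$ and $M(t_x)=j$ for almost all $x$. It identifies $\mathcal L$ finitely iff on every such text it outputs a single hypothesis, which is correct, and stops.*

The corresponding collections of indexed families are $LIM\text{-}TXT$ and $FIN\text{-}TXT$.

**Definition 2. (Jantke, 1991, Wiehagen, 1991, Kapur, 1992)** *Let $M$ identify $\mathcal L$. On a text for $L\in\mathcal L$, let $X$ and $Y$ be the languages of two consecutive guesses, and let $D$ be the set of strings read when $Y$ is guessed. $M$ works in one of the following modes iff the corresponding requirement always holds.*

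| Mode | Requirement | Type |
|---|---|---|
| strong-monotonic | $X\subseteq Y$ | $SMON\text{-}TXT$ |
| monotonic | $X\cap L\subseteq Y$ | $MON\text{-}TXT$ |
| weak-monotonic | if $D\subseteq X$, then $X\subseteq Y$ | $WMON\text{-}TXT$ |
| dual strong-monotonic | $Y\subseteq X$ | $SMON^d\text{-}TXT$ |
| dual monotonic | $Y\subseteq X\cup L$ | $MON^d\text{-}TXT$ |

A family belongs to a type iff some IIM identifies it in that mode with respect to some space of hypotheses. The superscript $\&$ means that one IIM obeys both a requirement and its dual.

Each of the five requirements extends from consecutive guesses to any guess $X$ and any guess $Y$ made at the same time or later. For four of them this is transitivity. For weak-monotonicity, let $X=X_0,\dots,X_n=Y$ be the successive guesses, and assume $D\subseteq X$. If $X\subseteq X_i$, then $X_i$ contains all data read when $X_{i+1}$ is guessed, so $X_i\subseteq X_{i+1}$. Induction gives $X\subseteq Y$.

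**Definition 3. (Angluin, 1980)** *An IIM is conservative iff, on texts for languages in $\mathcal L$, it replaces a guess $j$ by a different one only after reading a string outside $L(G_j)$.*

A conservative IIM is plainly weak-monotonic. The next definition names the conditions shared by all of ZLK's characterizations.

**Definition 4.** *A frame $(H_j,T_j)_{j\in N}$ for $\mathcal L$ consists of the languages $H_j=L(\hat G_j)$ of a space of hypotheses for $\mathcal L$, and finite non-empty sets $T_j\subseteq H_j$. The sets must be recursively generable, that is, some algorithm on input $j$ lists $T_j$ and stops.*

Since the $H_j$ are exactly the languages of $\mathcal L$, it makes no difference whether a condition is stated for all $H_z$ or for all $L\in\mathcal L$.

# 3. Characterization Theorems

The theorems are numbered as in ZLK. All necessity proofs use the following construction.

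Let $M$ identify $\mathcal L$ with respect to $(G_j)_{j\in N}$. By dovetailing, list without repetition all non-empty finite sequences $\sigma$ on which $M$ outputs a hypothesis with $\sigma^+\subseteq L(G_{M(\sigma)})$. Call them $\sigma_1,\sigma_2,\dots$, and set

$$\hat G_j=G_{M(\sigma_j)},\qquad H_j=L(\hat G_j),\qquad T_j=\sigma_j^+ .$$

**Lemma 1.** *This is a frame for $\mathcal L$, called the frame of $M$. For every $L\in\mathcal L$:*

*(a) If $\sigma^+\subseteq L$, then there is a $j$ with $\sigma\sqsubseteq\sigma_j$ and $H_j=L$.*

*(b) If $\sigma_k\sqsubseteq\sigma_j$ and $T_j\subseteq L$, then each requirement of Definition 2 obeyed by $M$ holds for $X=H_k$, $Y=H_j$, $D=T_j$ and $L$.*

*Proof.* For (a), continue $\sigma$ to a text for $L$. On every sufficiently long initial segment $M$ guesses $L$, so all these segments are listed. This also shows that the list is infinite and that every $L\in\mathcal L$ occurs among the $H_j$. The other properties of a frame hold by construction.

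For (b), continue $\sigma_j$ to a text for $L$. On this text $M$ guesses $H_k$ after $\sigma_k$ and $H_j$ after $\sigma_j$.

q.e.d.

## 3.1. The Characterization of Weak-Monotonic Inference

**Theorem 1.** *An indexed family $\mathcal L$ is in $WMON\text{-}TXT$ if and only if it has a frame such that, for all $k\in N$ and $L\in\mathcal L$,*

(W) *if $T_k\subseteq L\subseteq H_k$, then $L=H_k$.*

*Proof.* Necessity: Take the frame of a weak-monotonic IIM, and let $T_k\subseteq L\subseteq H_k$. Lemma 1(a) gives a $j$ with $\sigma_k\sqsubseteq\sigma_j$ and $H_j=L$. Since $T_j\subseteq L\subseteq H_k$, Lemma 1(b) yields $H_k\subseteq H_j=L$.

Sufficiency: Fix a computable list in which every number occurs infinitely often, say $1,\ 1,2,\ 1,2,3,\dots$. The IIM $P$ keeps a pointer, initially at the first entry. Let $t$ be a text for $L\in\mathcal L$.

$P(t_x)=$ "Let $j$ be the entry under the pointer. If $T_j\subseteq t_x^+\subseteq H_j$, output $j$. Otherwise, output nothing and advance the pointer by one place."

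Choose $z$ with $H_z=L$. Once all of $T_z$ has appeared, the pointer cannot pass any occurrence of $z$. Such an occurrence always lies ahead, so the pointer comes to rest, say at an entry $j$. Then $j$ passes all further tests, whence $T_j\subseteq L\subseteq H_j$. By (W), $H_j=L$. Thus $P$ identifies $\mathcal L$.

After $P$ has output any $j$, the inclusion $T_j\subseteq t_x^+$ remains true. So the pointer moves on only when $t_x^+\not\subseteq H_j$. Hence $P$ is conservative, and therefore weak-monotonic.

q.e.d.

The proof shows that (W) characterizes conservative learning as well. For later use we note a direct consequence of the test made by $P$:

$(*)$ If $P$ outputs $u$ and later $v$ on a text for $L$, then $T_u\subseteq H_v$ and $T_v\subseteq L$.

## 3.2. The Characterization of Strong-Monotonic Inference

**Theorem 2.** *An indexed family $\mathcal L$ is in $SMON\text{-}TXT$ if and only if it has a frame such that, for all $k\in N$ and $L\in\mathcal L$,*

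(S) *if $T_k\subseteq L$, then $H_k\subseteq L$.*

*Proof.* Necessity: Take the frame of a strong-monotonic IIM. If $T_k\subseteq L$, then Lemma 1 gives a $j$ with $H_k\subseteq H_j=L$.

Sufficiency: (S) implies (W), so $P$ identifies $\mathcal L$. If it outputs $u$ and later $v$, then $T_u\subseteq H_v$ by $(*)$, and $H_u\subseteq H_v$ by (S).

q.e.d.

## 3.3. The Characterization of Dual Strong-Monotonic Inference

Here the family itself can serve as the space of hypotheses (cf. also Mukouchi (1991)).

**Theorem 3.** *The types $FIN\text{-}TXT$, $SMON^{\&}\text{-}TXT$ and $SMON^d\text{-}TXT$ coincide. An indexed family $\mathcal L$ belongs to them if and only if there are recursively generable finite non-empty sets $F_i\subseteq L_i$ such that, for all $i,n\in N$,*

(F) *if $F_i\subseteq L_n$, then $L_n=L_i$.*

*Proof.* Necessity: A finite learner that repeats its guess instead of stopping is both strong-monotonic and dual strong-monotonic. So it is enough to consider the frame of a dual strong-monotonic IIM.

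If $T_k\subseteq L\in\mathcal L$, then Lemma 1 gives a $j$ with $L=H_j\subseteq H_k$. Now $T_j\subseteq H_k\in\mathcal L$, so the same argument gives $H_k\subseteq H_j$. Thus $T_k\subseteq L$ implies $H_k=L$.

Given $i$, search for the least $k$ with $T_k\subseteq L_i$ and set $F_i=T_k$. The search succeeds because $L_i$ occurs in the frame. If $F_i\subseteq L_n$, then $L_n=H_k=L_i$.

Sufficiency: The frame $(L_i,F_i)_{i\in N}$ satisfies (W). Hence, on a text for $L\in\mathcal L$, the IIM $P$ eventually outputs some $i$. Then $F_i\subseteq L$, so $L_i=L$ by (F). Stopping at the first output therefore identifies $\mathcal L$ finitely.

q.e.d.

## 3.4. The Characterization of Monotonic Inference

The next characterization uses a relation $\prec$ that specifies the permitted mind changes. It need not be an order.

**Theorem 4.** *An indexed family $\mathcal L$ is in $MON\text{-}TXT$ if and only if there are a frame for $\mathcal L$ satisfying* (W) *and a computable relation $\prec$ on $N$ such that, for all $L\in\mathcal L$ and $k,j\in N$:*

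(R) *If $T_k\subseteq L\neq H_k$ and $A\subseteq L$ is finite, then there is a $z$ with $k\prec z$ and $A\subseteq T_z\subseteq H_z=L$.*

(C) *There is no infinite chain $k_1\prec k_2\prec\cdots$ with $\bigcup_n T_{k_n}=L$.*

(M) *If $k\prec j$ and $T_j\subseteq L$, then $H_k\cap L\subseteq H_j$.*

In (R), ZLK print $A\subset T_z$, but their proof establishes $A\subseteq T_z$. The latter is the correct reading: for the family $\{\{a\},\{a,aa\}\}$, proper inclusion is impossible when $H_k=\{a\}$ and $A=L=\{a,aa\}$. Whenever $A\ne L$, proper inclusion follows from (R) by first adding a string of $L\setminus A$ to $A$.

*Proof.* Necessity: Take the frame of a monotonic IIM $M$, and define the computable relation

$$k\prec j\quad\text{iff}\quad\sigma_k\sqsubseteq\sigma_j\ \text{ and }\ M(\sigma_k)\neq M(\sigma_j).$$

For (R), apply Lemma 1(a) to $\sigma_k$ followed by the strings of $A$. This gives a $z$ with $\sigma_k\sqsubseteq\sigma_z$ and $A\subseteq T_z\subseteq H_z=L$. As $H_k\ne H_z$, we have $k\prec z$.

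A chain violating (C) would give properly growing initial segments $\sigma_{k_1},\sigma_{k_2},\dots$ of one text for $L$. On this text $M$ would not converge.

Condition (M) is an instance of Lemma 1(b).

For (W), suppose $T_k\subseteq L\subset H_k$. By (R) there is a $z$ with $k\prec z$ and $T_z\subseteq H_z=L\subset H_k$. Applying (M) to the language $H_k\in\mathcal L$ gives $H_k\subseteq H_z=L$, a contradiction.

Sufficiency: The IIM $Q$ stores a guess $k$, initially undefined, and the time $y$ of its last move, initially $0$. Let $t$ be a text for $L\in\mathcal L$.

$Q(t_x)=$ "Look for the least $j\le x$ such that $t_y^+\subseteq T_j\subseteq t_x^+$ and, if $k$ is defined, $k\prec j$. If there is one, *move*: set $k:=j$ and $y:=x$. In any case, output $k$ if it is defined."

*Claim* 1. $Q$ moves at least once, and only finitely often.

Some $T_j$ is contained in $L$, so a first move occurs. Suppose $Q$ moves to $k_1\prec k_2\prec\cdots$ at times $x_1<x_2<\cdots$. Then $t_{x_n}^+\subseteq T_{k_{n+1}}$ and $T_{k_n}\subseteq L$ for all $n$. Hence $\bigcup_nT_{k_n}=L$, contrary to (C).

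*Claim* 2. The last guess is correct.

Let $k$ and $y$ have their final values. Then $T_k\subseteq L$. If $H_k\ne L$, then (R) with $A=t_y^+$ supplies a $z$ that passes the test for all large $x$. So $Q$ would move again, a contradiction.

Finally, if $Q$ changes its guess from $k$ to $j$, then $k\prec j$ and $T_j\subseteq L$. By (M), $Q$ is monotonic.

q.e.d.

## 3.5. The Characterization of Dual Monotonic Inference

A dual monotonic learner may overgeneralize. This needs no extra work, since Claims 1 and 2 use only (R) and (C).

**Theorem 5.** *An indexed family $\mathcal L$ is in $MON^d\text{-}TXT$ if and only if there are a frame for $\mathcal L$ and a computable relation $\prec$ on $N$ satisfying* (R), (C) *and, for all $L\in\mathcal L$ and $k,j\in N$:*

(D) *If $k\prec j$ and $T_j\subseteq L$, then $H_j\subseteq H_k\cup L$.*

*Proof.* Necessity: Take the frame of a dual monotonic IIM, with $\prec$ as in Theorem 4. The proofs of (R) and (C) used identification only, and (D) is an instance of Lemma 1(b).

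Sufficiency: By Claims 1 and 2, $Q$ identifies $\mathcal L$. Each change from $k$ to $j$ has $k\prec j$ and $T_j\subseteq L$, so (D) makes $Q$ dual monotonic.

q.e.d.

When both requirements are imposed, it is enough to compare each guess with one fixed earlier guess.

**Theorem 6.** *An indexed family $\mathcal L$ is in $MON^{\&}\text{-}TXT$ if and only if there are a frame for $\mathcal L$ satisfying* (W) *and a computable relation $\prec$ on $N$ such that, for all $L\in\mathcal L$ and $k,j\in N$:*

(U) *There is exactly one number $r(k)$ with $r(k)\prec k$.*

(V) *If $T_k\subseteq L$, then there is a $z$ with $r(k)\prec z$ and $H_z=L$.*

(B) *If $k\prec j$ and $T_j\subseteq L$, then $H_k\cap L\subseteq H_j\subseteq H_k\cup L$.*

ZLK write the two inclusions in (B) in the equivalent form $(H_k\setminus H_j)\cap L=\emptyset$ and $H_j\setminus H_k\subseteq L$.

*Proof.* Necessity: Take the frame of an IIM $M$ obeying both requirements. It satisfies (W), as shown in Theorem 4. Let $\sigma_{r(j)}$ be the shortest listed prefix of $\sigma_j$, and now define $k\prec j$ iff $k=r(j)$.

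Since $\sigma_j$ begins a text for $H_j\in\mathcal L$, the computations of $M$ on all its prefixes terminate. So we can decide which prefixes are listed, and $r$ is computable. Condition (U) is clear. Since $\sigma_k\sqsubseteq\sigma_z$ implies $r(k)=r(z)$, Lemma 1(a) gives (V). Lemma 1(b) gives (B).

Sufficiency: On a text $t$ for $L\in\mathcal L$, wait until $T_k\subseteq t_x^+$ for some $k\le x$. For the least such $k$, find $r=r(k)$ by search. From then on run $P$, adding $r\prec j$ to its test. By (V), some correct index $z$ passes this additional test. With this $z$, the proof of Theorem 1 shows that $L$ is identified.

Let $u$ be output before $v$. By $(*)$ we may apply (B) to $r\prec u$ with the language $H_v$, and to $r\prec v$ with the language $L$:

$$H_r\cap H_v\subseteq H_u\subseteq H_r\cup H_v,\qquad H_r\cap L\subseteq H_v\subseteq H_r\cup L .$$

Consequently,

$$H_u\cap L\subseteq(H_r\cap L)\cup H_v=H_v,\qquad H_v\subseteq(H_r\cap H_v)\cup L\subseteq H_u\cup L .$$

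These are the two requirements.

q.e.d.

# 4. Conclusions and Open Problems

All six characterizations follow from Lemma 1 and the learners $P$ and $Q$. The table records what has been removed from the proofs in ZLK (1992), the version against which the detailed comparison was made.

| Theorem | No longer needed |
|---|---|
| 1 | the prior conversion to a conservative learner, canonical texts, and the search for a least admissible index |
| 2, 3 | separate learners and convergence proofs, and the prior equality $SMON^d\text{-}TXT=FIN\text{-}TXT$ |
| 4 | the conservative and consistent normal form, the coding of runs by quadruples, and the consistency test |
| 5 | a separate learner, and the whole mechanism for detecting overgeneralization |
| 6 | the normal form, the marking procedure, and a separate convergence proof |

Several known facts now appear as consequences rather than prerequisites (cf. Lange, Zeugmann and Kapur (1996), and Berger et al. (2020) for related equivalences). Weak-monotonic and conservative learners are equally powerful, $MON\text{-}TXT\subseteq WMON\text{-}TXT$, and $SMON^d\text{-}TXT=FIN\text{-}TXT$. The proof of Theorem 4 also shows that (W) is redundant there, and that (R) and (C) alone characterize $LIM\text{-}TXT$. ZLK had indicated that their technique extends to this type.

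ZLK also ask for a characterization of dual weak-monotonic inference, and discuss learners that ignore the order of their input. These questions lie outside the six theorems and are not treated here.
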